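# The generalized Legendre–Clebsch condition for the Mayer problem with smooth control constraints: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frankowska and Tonon extended the Goh condition to integrable singular optimal controls on the boundary of a control set $U\subset\mathbb R^m$, when $U$ is a convex polytope or is of class $C^2$. For polytopes they also obtained the generalized Legendre–Clebsch inequality on the tangent subspace. We determine how smooth a $C^2$ set must be for this inequality to hold. We consider the free endpoint Mayer problem under their Lipschitz and boundedness assumptions, with $H_{uu}=0$ along the singular arc.

The inequality holds if $U$ is of class $C^{m-1,1}$. For $m\ge3$ and every $2\le k<m$, it fails at all times for a global minimizer of a control-affine problem with two states and a compact convex $U$ of class $C^k$. For $m\ge 3$ and $\alpha$-Hölder optimal controls, $0<\alpha<1$, the critical smoothness is $\min\{m,1+1/\alpha\}$. The counterexamples come from convex bodies whose Gauss map takes an arc of flat points onto a regular $C^1$ arc.

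## 1. Introduction

Given a closed set $U\subset\mathbb R^m$, $m\ge2$, consider the Mayer problem

$$\min\ \varphi(x(1)),\qquad \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U,\quad x(0)=x_0\in\mathbb R^n, \tag{1}$$

with Hamiltonian $H(t,x,p,u)=\langle p,f(t,x,u)\rangle$. Fix a strong local minimizer $(\bar x,\bar u)$. Its adjoint state solves $-\dot p=H_x[t]$, $-p(1)=\nabla\varphi(\bar x(1))$, where $[t]$ indicates evaluation along $(\bar x,p,\bar u)$. Write

$$A=f_x[t],\qquad B=f_u[t],\qquad Q=H_{xx}[t],\qquad S=H_{ux}[t].$$

The Goh transformation of the second variation produces the matrices

$$\Theta=SB-(SB)^*,\qquad R=\tfrac12B^*QB-SAB+\tfrac12(S\dot B-\dot SB). \tag{2}$$

On a singular arc in the interior of $U$, one has the Goh condition $\Theta=0$ and the generalized Legendre–Clebsch condition $R\le0$, see [12].

Frankowska and Tonon [10] studied controls on $\partial U$. Let $P_t$ be the largest subspace of the tangent cone to $U$ at $\bar u(t)$. For a convex polytope, their Theorem 4.1 says that the bilinear form $\Theta(t)$ vanishes on $P_t$ and that

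$$\langle R(t)a,a\rangle\le0\qquad\forall a\in P_t \tag{LC}$$

at almost every time of a singular arc. For a set of class $C^2$, their Theorem 5.2 gives only the first conclusion. The journal version [11] gives a Legendre–Clebsch condition on a smooth boundary where the optimal control is locally Lipschitz. This leaves the question of whether (LC) holds on smooth sets for integrable controls, as it does on polytopes.

We answer it when $H_{uu}=0$ on the singular arc, which includes all control-affine systems. We keep the regularity assumptions of [10], recalled in Section 2. Theorem 4.1 and Corollary 6.2 below give the following.

* (LC) holds if the $C^2$ set $U$ is of class $C^{m-1,1}$. It also holds if $U$ is of class $C^k$, $\bar u$ is $\alpha$-Hölder and $k>1+1/\alpha$.
* If $m\ge3$, $0<\alpha<1$ and $2\le k<\min\{m,1+1/\alpha\}$, then (LC) can fail at every time, with $U$ compact, convex and of class $C^k$, and with $\bar u$ an $\alpha$-Hölder global minimizer.

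So no finite smoothness of $U$ is sufficient in all dimensions. Moreover, for $C^2$ sets and $m\ge3$, Lipschitz continuity of $\bar u$ cannot be replaced by Hölder continuity of any exponent below one.

The reason is a term containing the velocity of the normal to $U$ at $\bar u(t)$. Theorem 3.1 gives the inequality with this term, for sets of class $C^2$ and integrable controls. When $H_{uu}=0$ and $H_u\ne0$, a singular control stays at flat points of $\partial U$. Whether the normal can then move is a question of Morse–Sard type.

We also measure the effect of time regularity, for affine systems with compact $U$ and coefficients of class $C^{1,\beta}$. If $\beta=1$, then (LC) holds on singular arcs for every such $U$ of class $C^2$. For noninteger $k\in(2,4)$, Theorems 4.2 and 6.1 determine the triples $(k,\alpha,\beta)$ that admit a counterexample on an arc, apart from one equality case.

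Higher order conditions for interior controls are classical, see [1, 12, 13]. Bang-singular controls with bounds on their components are treated in [3]. Angrisani and Rampazzo [2] allow control sets with empty interior, but require admissible displacements of $\bar u$ in both senses along fixed coordinate directions. On a curved boundary these need not exist.

The model for our construction is Whitney's function that is not constant on an arc of critical points [15]. Here the map must be the Gauss map of a convex body, and its critical values must contain a rectifiable arc. Plane convex curves with a Cantor-like set of normals at flat points appear in [8]. Convex extension theorems are proved in [5] for the classes $C^1$ and $C^{1,\omega}$, and in [6] for higher order jets on convex sets. We need higher smoothness along a fractal arc, and prove a smoothing lemma for this purpose.

Section 2 contains the assumptions, and Sections 3 and 4 the necessary conditions. The convex bodies are constructed in Section 5 and the counterexamples in Section 6.

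## 2. Preliminaries and notations

A star denotes transposition. The letters $c,K$ denote positive constants that may change from line to line. For noninteger $k$, a function is of class $C^k$ if its derivatives of order $\lfloor k\rfloor$ are locally Hölder of exponent $k-\lfloor k\rfloor$. We shall use a standard fact: if $\lambda>1$, $r_j=\lambda^{-j}$ and $0<\theta<1$, then

$$\|F_j\|_\infty\le Kr_j^\theta,\quad \operatorname{Lip}F_j\le Kr_j^{\theta-1}\quad\Longrightarrow\quad\sum_jF_j\in C^\theta. \tag{3}$$

To estimate an increment of the sum over a distance $h$, use the Lipschitz bound when $r_j\ge h$ and the uniform bound otherwise.

A closed set is of class $C^k$, or $C^{l,1}$, if near each boundary point it is the epigraph of a function of that class in suitable orthonormal coordinates. Throughout, $U$ is at least of class $C^2$. Its oriented distance $b$, negative inside $U$, is then $C^2$ near $\partial U$. A point $u\in\partial U$ is *flat* if the second fundamental form vanishes at $u$. Equivalently, $b''(u)=0$.

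As in [10], we assume that $\bar u$ is integrable and impose the following.

* **(H1)** $f$ is measurable in $t$, and $\varphi$ is $C^2$ near $\bar x(1)$. On a ball of fixed radius about $(\bar x(t),\bar u(t))$, the map $f(t,\cdot,\cdot)$ is $C^2$. On that ball, its first two derivatives and their Lipschitz constants are bounded by an integrable function of $t$.
* **(H2)** On an interval $I=[t_1,t_2]\subset[0,1]$, the matrices $B,S$ are Lipschitz and $A,Q$ are essentially bounded.

In particular, $H_u=B^*p$ is Lipschitz on $I$. We use the singularity condition of [10, Theorem 5.2], allowing it to hold on a measurable set.

**Definition 2.1** A measurable set $E\subset I$ is a *singular boundary set* if, for a.e. $t\in E$, we have $\bar u(t)\in\partial U$ and

$$a^*\big(H_{uu}[t]-\|H_u[t]\|\,b''(\bar u(t))\big)a=0\qquad\forall a\in P_t. \tag{4}$$

Set $\nu(t)=H_u[t]/\|H_u[t]\|$ at every $t\in I$ where $H_u[t]\ne0$. This function is locally Lipschitz there. At the remaining points of $E$, set $\nu(t)=\nabla b(\bar u(t))$. By the first order necessary condition, $\nu(t)=\nabla b(\bar u(t))$ and $P_t=\nu(t)^\perp$ for a.e. $t\in E$.

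We recall two forms of the Morse–Sard theorem.

**Theorem 2.2** *Let $F$ be a real $C^1$ function on an open subset of $\mathbb R^l$, and let $Z$ be a set of critical points of $F$. Then $F(Z)$ is Lebesgue null in each of the following cases:*

*(a) (Bates [7]) $F$ is of class $C^{l-1,1}$;*

*(b) (Norton [14]) $F$ is of class $C^s$, $s\ge1$, and $Z$ has Hausdorff dimension less than $s$.*

## 3. Second order conditions on a boundary of class $C^2$

**Theorem 3.1** *Let $E$ be a singular boundary set. Assume that, for a.e. $t\in E$, either $H_u[t]\ne0$ or $H_{uu}[t]=0$. Then for a.e. $t\in E$ the bilinear form $\Theta(t)$ vanishes on $P_t$, and for all $a\in P_t$,*

$$\langle R(t)a,a\rangle\le\begin{cases}\tfrac12\langle\Theta(t)\nu(t),a\rangle\langle\dot\nu(t),a\rangle&\text{if }H_u[t]\ne0,\\[2pt] 0&\text{if }H_u[t]=0.\end{cases} \tag{5}$$

The first conclusion is the Goh condition of [10], which we recover during the proof. For a smooth control on a smooth boundary, one can apply the interior theory in a chart of $\partial U$. For a measurable control, a chart destroys (H2), so we work in the original coordinates.

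**Proof.** By Lusin's theorem, we may assume that $E$ is compact, that $\bar u|_E$ is continuous, and that the above relations hold at all points of $E$. We may also assume that one of two cases holds throughout $E$:

$$\text{(I)}\quad H_u\ne0,\qquad\qquad\text{(II)}\quad H_u=0\ \text{ and }\ H_{uu}=0.$$

Put $\mathcal C_t=P_t$ in case (I), and $\mathcal C_t=\{v:\langle\nu(t),v\rangle\le0\}$ in case (II).

*Step 1: the second variation.* Let $v\in L^\infty$ vanish outside $E$ and satisfy $v(t)\in\mathcal C_t$ on $E$. Write $v=v_0-\mu\nu$, with $v_0(t)\in P_t$ and $\mu\ge0$. On $E$ define

$$z_h=\bar u+hv_0,\qquad u_h=z_h-(b(z_h)+h\mu)\nabla b(z_h),$$

and let $u_h=\bar u$ elsewhere. For small $h>0$ we have $b(u_h)=-h\mu$ on $E$, so $u_h$ is admissible. Uniformly in time, $u_h=\bar u+hv+O(h^2)$. In case (I), more precisely,

$$u_h=\bar u+hv-\tfrac12h^2\,(v^*b''(\bar u)v)\,\nu+o(h^2).$$

Let $\dot y=Ay+Bv$, $y(0)=0$, and set

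$$\Omega(v)=\int_0^1\big(\tfrac12y^*Qy+v^*Sy\big)\,dt-\tfrac12y(1)^*\varphi''(\bar x(1))y(1).$$

By (H1), the usual second order expansion gives the cost increment

$$-\int_0^1\langle H_u,u_h-\bar u\rangle\,dt-\frac{h^2}2\int_0^1v^*H_{uu}v\,dt-h^2\Omega(v)+o(h^2).$$

The first two terms cancel up to $o(h^2)$ in case (I), by (4). They vanish in case (II). Hence $\Omega(v)\le0$.

*Step 2: the Goh transformation.* Suppose in addition that $v$ is supported in $[t,t+\varepsilon]\subset I$, with $\|v\|_{L^1}=O(1)$ as $\varepsilon\to0$. Unlabelled integrals are over this interval. On it, put $w(s)=\int_t^sv$ and $z=y-Bw$. Then

$$\dot z=Az+(AB-\dot B)w,\qquad z(t)=0,$$

so $z=O(\varepsilon)$. By Gronwall's inequality on $[t+\varepsilon,1]$,

$$\Omega(v)\ge\int v^*SBw-K\|w(t+\varepsilon)\|^2-O(\varepsilon), \tag{6}$$

with $K$ independent of $v$. If $w(t+\varepsilon)=0$, then $y=O(\varepsilon)$ after time $t+\varepsilon$, and integration by parts gives

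$$\int v^*Sz=-\int w^*S(AB-\dot B)w+O(\varepsilon^2),$$

$$\int v^*SBw=\frac12\int v^*\Theta w-\frac12\int w^*(\dot SB+S\dot B)w.$$

In that case, therefore,

$$\Omega(v)=\int\big(w^*Rw+\tfrac12v^*\Theta w\big)+O(\varepsilon^2). \tag{7}$$

*Step 3: the Goh condition.* Let $t\in E$ be a density point, and take $a\in P_t$, $a'\in\mathcal C_t$ and $\kappa\in\mathbb R$. The curve $W(\theta)=\kappa\theta(1-\theta)a+\theta a'$ has velocity in $\mathcal C_t$. For $s\in E\cap[t,t+\varepsilon]$, let $v(s)$ be the projection of $\varepsilon^{-1}\dot W((s-t)/\varepsilon)$ onto $\mathcal C_s$. Let $v=0$ elsewhere. Then $\varepsilon v(t+\varepsilon\,\cdot)\to\dot W$ in $L^1(0,1)$, and (6) yields

$$K\|a'\|^2\ge\int_0^1\dot W^*S(t)B(t)W\,d\theta=-\frac\kappa6\,a^*\Theta(t)a'+\frac12a'^*S(t)B(t)a'.$$

Since $\kappa$ is arbitrary, $a^*\Theta(t)a'=0$. Thus $\Theta(t)$ vanishes on $P_t\times P_t$. In case (II), skew symmetry gives $\Theta(t)=0$.

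*Step 4: the inequality.* Let $v$ be as in (7), with $v(s)\in P_s$ on $E$. In case (II) we have $v^*\Theta w=0$ a.e., and we set $\widehat R=R$.

In case (I), put $\pi=\langle\nu,w\rangle$. Step 3 gives $v^*\Theta w=(v^*\Theta\nu)\pi$ a.e. Since $\langle\nu,v\rangle=0$, we have $\dot\pi=\langle\dot\nu,w\rangle$ and $\pi=O(\varepsilon)$. The function $\Theta\nu$ is Lipschitz near $t\in E$. Integrating by parts,

$$\int v^*\Theta w=-\int\langle\Theta\nu,w\rangle\langle\dot\nu,w\rangle+O(\varepsilon^2).$$

Here we set $\widehat R=R-\frac12\Theta\nu\dot\nu^*$. In both cases,

$$\int w^*\widehat Rw\le O(\varepsilon^2). \tag{8}$$

Let $t\in E$ be a density point of $E$ and a Lebesgue point of $\widehat R$, and let $a\in P_t$. Denote by $\Pi_s$ the orthogonal projection onto $P_s$. Take

$$v(s)=\varepsilon^{-1}\dot\chi_\varepsilon\Big(\frac{s-t}\varepsilon\Big)\,\Pi_sa\quad\text{on }E\cap[t,t+\varepsilon],\qquad v=0\quad\text{elsewhere},$$

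where $\chi_\varepsilon$ is a polynomial of degree at most $m+1$ vanishing at $0$. These polynomials form a space of dimension $m+1$. We can therefore impose both $w(t+\varepsilon)=0$ and $\int_0^1\chi_\varepsilon^2=1$. The $\chi_\varepsilon$ are then bounded in $C^1$, so $w(t+\varepsilon\,\cdot)-\chi_\varepsilon a\to0$ uniformly on $[0,1]$. Dividing (8) by $\varepsilon$ and passing to the limit gives $a^*\widehat R(t)a\le0$. ∎

## 4. Second order conditions under additional smoothness

**Theorem 4.1** *Let $E$ be a singular boundary set on which $H_{uu}=0$ a.e. Then (LC) holds a.e. in $E$ in each of the following cases:*

*(i) $U$ is of class $C^{m-1,1}$, which is automatic for $m=2$;*

*(ii) $U$ is of class $C^k$, $\bar u$ is $\alpha$-Hölder on $I$, and $k>1+1/\alpha$;*

*(iii) $\bar u$ is differentiable a.e. in $E$, for instance because it has bounded variation.*

**Proof.** By Theorem 3.1, it suffices to show that $\dot\nu=0$ a.e. on $E'=E\cap\{H_u\ne0\}$. After removing a null set, (4) shows that $\bar u(E')$ consists of flat points. In case (iii), at almost every density point of $E'$ we get $\dot\nu=b''(\bar u)\dot{\bar u}=0$.

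In the other cases, cover $\partial U$ by countably many graph charts. In a chart, each component of the unit normal is a function of $m-1$ variables for which flat points are critical. It is of class $C^{m-2,1}$ in case (i), and of class $C^{k-1}$ in case (ii). In case (ii), the set $\bar u(I)$ has Hausdorff dimension at most $1/\alpha<k-1$.

By Theorem 2.2, each set $\nu_i(E')$ is null. Since $\nu_i$ is locally Lipschitz on $\{H_u\neq 0\}$, the area formula gives $\dot\nu_i=0$ a.e. on $E'$. ∎

For affine systems, the Goh condition also transfers time regularity from the data to the normal. This restricts the possible counterexamples further. In the next statement, $\alpha=0$ means that no continuity of $\bar u$ is assumed.

**Theorem 4.2** *Let $U$ be compact, and let $f=f_0(t,x)+g(t,x)u$, where $f_0,g$ are of class $C^{1,\beta}$ in $(t,x)$ and $0<\beta\le1$. Assume that $I$ is a singular boundary set and that (LC) fails on a subset of positive measure. Then $\beta<1$.*

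*If in addition $U$ is of class $C^k$, $2<k\le4$, and $\bar u$ is $\alpha$-Hölder, $0\le\alpha\le1$, then $\gamma=1/(k-1)$ satisfies*

$$\alpha+\beta\le\gamma,\qquad(m-1)\gamma-(m-2)\beta\ge1. \tag{9}$$

**Proof.** By Theorem 3.1, we can shrink $I$ so that $H_u\ne0$ on $I$ and $\nu$ is not constant. The function $\sigma(t)=\max_{u\in U}\langle\nu(t),u\rangle$ is Lipschitz. By the maximum principle and (4), on a set $I'\subset I$ of full measure the point $\bar u(t)$ attains this maximum and is flat.

Differentiating $H_u=g(t,\bar x)^*p$ gives

$$\frac d{dt}H_u=q+\Theta\bar u,\qquad q=g_t^*p+Sf_0-B^*(f_0)_x^*p,$$

and $q$ is $\beta$-Hölder. Let $\Pi=\mathrm{Id}-\nu\nu^*$. The Goh condition reads $\Pi\Theta\Pi=0$, whence

$$\|H_u\|\,\dot\nu=\Pi q+\sigma\,\Theta\nu.$$

Thus $\nu\in C^{1,\beta}$. Shrinking $I$ around a point where $\dot\nu\ne0$, we obtain $\|\Pi_s\nu(t)\|\ge c|t-s|$ on $I$.

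For $s\in I'$, put $D(s,t)=\sigma(t)-\langle\nu(t),\bar u(s)\rangle\ge0$. Near $\bar u(s)$, the boundary consists of the points $\bar u(s)+z-\vartheta_s(z)\nu(s)$, with $z$ in a ball of $P_s$ of fixed radius. The function $\vartheta_s$ is nonnegative and its 2-jet at $0$ vanishes. Testing the maximum with these points gives

$$D(s,t)\ge\langle\Pi_s\nu(t),z\rangle-\vartheta_s(z). \tag{10}$$

Since $\vartheta_s(z)=o(\|z\|^2)$, it follows that $D(s,t)/|t-s|^2\to\infty$ as $t\to s$. If $\beta=1$, then $\sigma$ is semiconvex and has a second order expansion at almost every $s$. At such an $s\in I'$, the nonnegative function $D(s,\cdot)$ vanishes at $s$ and hence is $O(|t-s|^2)$. This contradiction proves that $\beta<1$.

Now let $2<k\le4$. If $k\ge3$, the third derivative of $\vartheta_s$ at $0$ vanishes because $\vartheta_s\ge0$. So in all cases $\vartheta_s(z)\le K\|z\|^k$, uniformly in $s$. In (10), take $z$ in the direction of $\Pi_s\nu(t)$, with length a small multiple of $|t-s|^\gamma$. This gives $D(s,t)\ge c|t-s|^{1+\gamma}$.

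After a rotation and a further shrinking of $I$, we have $\nu_m>0$. Write $\nu/\nu_m=(\xi,1)$, and let $u$ consist of the first $m-1$ coordinates of $\bar u$. Adding $D(s,t)/\nu_m(t)$ and $D(t,s)/\nu_m(s)$, we get

$$\langle u(t)-u(s),\xi(t)-\xi(s)\rangle\ge c|t-s|^{1+\gamma}\qquad(s,t\in I'). \tag{11}$$

Choose a subinterval all of whose dyadic division points belong to $I'$. Let $\Sigma_j$ be the sum of $\langle\Delta u,\Delta\xi\rangle/\Delta t$ over its dyadic intervals of generation $j$, where $\Delta$ denotes increments. By (11), $\Sigma_j\ge c\,2^{j(1-\gamma)}$. Splitting an interval into two halves of length $h$ changes the sum by

$$\frac1{2h}\langle\Delta_1u-\Delta_2u,\ \Delta_1\xi-\Delta_2\xi\rangle=O(h^{\alpha+\beta}).$$

Hence $\Sigma_j\le K\sum_{i\le j}2^{i(1-\alpha-\beta)}$. As $\gamma<1$, this forces $\alpha+\beta\le\gamma$.

Finally, for $0<h<1$ and a small fixed $\delta>0$, consider

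$$Z_t=\{z\in\mathbb R^{m-1}:\ |\langle z,\dot\xi(t)\rangle|\le\delta h^\gamma,\ \ \|z\|\le\delta h^{\gamma-\beta}\}.$$

If $z\in Z_t$ and $|t-s|\ge h$, then $|\langle z,\xi(t)-\xi(s)\rangle|\le K\delta|t-s|^{1+\gamma}$. By (11), the sets $u(t)+Z_t$ are therefore disjoint for $h$-separated times in $I'$. We can choose at least $c/h$ such times. The corresponding sets lie in a fixed ball, and each has volume at least $c\,h^{\gamma+(m-2)(\gamma-\beta)}$. Letting $h\to0$ proves the second inequality in (9). ∎

## 5. Convex bodies with an arc of flat points

**Theorem 5.1** *Let $m\ge3$, let $k>2$ be a noninteger, and put $\gamma=1/(k-1)$. Let $\beta>0$ satisfy*

$$(m-1)\gamma-(m-2)\beta>1, \tag{12}$$

*and put $\alpha=\gamma-\beta$. Then there are a compact convex set $U\subset\mathbb R^m$ of class $C^k$, an $\alpha$-Hölder map $\bar u:[0,1]\to\partial U$, and $\eta\in C^{1,\beta}([0,1];\mathbb R^{m-2})$ with the following properties. Every point $\bar u(t)$ is flat, the vector*

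$$N(t)=(t,\eta(t),-1)$$

*is an outer normal to $U$ at $\bar u(t)$, and $\phi=\langle N,\bar u\rangle$ is of class $C^{1,\beta}$.*

Set $d=m-2$. Condition (12) says that $d\alpha>1-\gamma$, so $\alpha>0$. We construct the supporting hyperplanes first at one scale, then at all scales. We then fit a smooth convex body to them.

For a $C^1$ function $F$ of one variable, write $TF(s,t)=F(t)-F(s)-\dot F(s)(t-s)$. For scalar $\phi$ and $\mathbb R^d$-valued $w,\eta$, define

$$\mathcal D[\phi,w,\eta](s,t)=T\phi(s,t)-\langle w(s),T\eta(s,t)\rangle.$$

Below, $h=t-s$, $\psi(h)=\min\{h^2,|h|\}$ and $c_0=1/400$.

**Lemma 5.2** *For every integer $M\ge4$ there are $\Phi\in C^{1,1}(\mathbb R)$, $\zeta\in C^{1,1}(\mathbb R;\mathbb R^d)$ and a Lipschitz map $\omega:\mathbb R\to\mathbb R^d$ such that $\dot\Phi$ is bounded and Lipschitz,*

$$0\le\zeta_i\le M^d,\qquad|\omega_i|\le4M,\qquad|\dot\zeta_i|,\ |\ddot\zeta_i|,\ |\dot\omega_i|\le1\qquad(1\le i\le d),$$

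*and, for all $s,t\in\mathbb R$,*

$$\mathcal D[\Phi,\omega,\zeta](s,t)\ge c_0\psi(h)-5\min\{h^2/M^d,|h|\}. \tag{13}$$

**Proof.** We use smoothed triangular waves, arranged like the digits of a reflected Gray code. Put $\tau_i(t)=\operatorname{dist}(t,2M^i\mathbb Z)$ for $1\le i\le d$, and $\tau_{d+1}(t)=t$. For $1\le i\le d+1$, let

$$\zeta_i(t)=\frac12\int_{t-1}^{t+1}\tau_i,\qquad\ddot G_i=\mathbf 1_{\{\operatorname{dist}(\cdot,\,M^{i-1}\mathbb Z)\le2\}},\qquad G_i(0)=\dot G_i(0)=0.$$

Note that $\zeta_{d+1}(t)=t$. Define $\zeta=(\zeta_1,\dots,\zeta_d)$ and

$$\omega_i=\dot G_i(\zeta_i)\quad(i\le d),\qquad\Phi(t)=\sum_{i=1}^{d+1}G_i(\zeta_i(t))-\frac{2t^2}{M^d}.$$

The stated bounds follow from $|\dot\tau_i|=1$, $0\le\ddot G_i\le1$, $0\le\zeta_i\le M^i$ and $\dot G_i(M^i)\le4M$. The function $q(t)=\dot G_{d+1}(t)-4t/M^d$ is periodic and Lipschitz, with $|q|\le2$. Hence $\dot\Phi=q+\langle\omega,\dot\zeta\rangle$ is bounded and Lipschitz.

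A direct computation gives

$$\mathcal D[\Phi,\omega,\zeta](s,t)=\sum_{i=1}^{d+1}TG_i(\zeta_i(s),\zeta_i(t))-\frac{2h^2}{M^d}.$$

Every term of the sum is nonnegative, by convexity. The last one, minus $2h^2/M^d$, equals $\int_s^t(q(r)-q(s))\,dr$. So the whole expression is at least $-4|h|\ge c_0\psi(h)-5|h|$. To prove (13), it remains to show that some term of the sum is at least $c_0\psi(h)$. The terms are invariant under $(s,t)\mapsto(-s,-t)$, so assume $h>0$.

Put $J=[s,s+4h/5]$ and $J^+=J+[-1,1]$. Let $i\le d+1$ be the largest index for which $M^{i-1}\mathbb Z$ meets $J^+$; the index $1$ always qualifies. Let $\ell$ be the least point of this intersection, and let $r$ be the point of $J$ nearest to $\ell$.

By maximality of $i$, the function $\tau_i$ is affine on $J^+$, with slope $\epsilon=\pm1$. Thus $\zeta_i=\tau_i$ on $J$. Since $\tau_i(\ell)\in M^{i-1}\mathbb Z$ and $|r-\ell|\le1$, we have $\ddot G_i=1$ within distance $1$ of $\zeta_i(r)$. We claim that

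$$\epsilon(\zeta_i(r)-\zeta_i(s))\ge0,\qquad\epsilon(\zeta_i(t)-\zeta_i(r))\ge h/10.$$

The first inequality is clear. If $\tau_i$ is affine on $[s-1,t+1]$, the second quantity is $t-r\ge h/5$. Otherwise $(\ell,t+1]$ contains a point of $M^i\mathbb Z$, so $\ell+M^{i-1}\le t+1$. Also $\ell-M^{i-1}<s-1$. Adding these gives $\ell<s+h/2$, and hence $r\le s+h/2$. The second quantity is then at least $(4/5-1/2)h-h/5=h/10$, as claimed.

Consequently,

$$TG_i(\zeta_i(s),\zeta_i(t))=\int_{\zeta_i(s)}^{\zeta_i(t)}\ddot G_i(x)\,(\zeta_i(t)-x)\,dx\ge\frac h{20}\min\Big\{1,\frac h{20}\Big\}\ge c_0\psi(h).\qquad∎$$

**Lemma 5.3** *Under the assumptions of Theorem 5.1, there are $\eta,\phi\in C^{1,\beta}$ and an $\alpha$-Hölder map $\bar u:[0,1]\to\mathbb R^m$ such that, with $N=(t,\eta,-1)$, we have $\phi=\langle N,\bar u\rangle$ and*

$$\phi(t)-\langle N(t),\bar u(s)\rangle\ge c|t-s|^{1+\gamma}\qquad(s,t\in[0,1]). \tag{14}$$

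**Proof.** Since $d\alpha>1-\gamma$, we can fix $\kappa$ with

$$\max\{d,1/\alpha\}<\kappa<d/(1-\gamma). \tag{15}$$

Let $M$ be a large integer, $\lambda=M^\kappa$ and $r_j=\lambda^{-j}$. For $j\ge1$, rescale the functions of Lemma 5.2:

$$\phi_j(t)=r_j^{1+\gamma}\Phi(t/r_j),\qquad w_j(t)=r_j^\alpha\omega(t/r_j),\qquad\eta_j(t)=r_j^{1+\beta}\zeta(t/r_j).$$

Define

$$w=\sum_{j\ge1}w_j,\qquad\eta=\sum_{j\ge1}\eta_j,\qquad\phi(t)=c_0t^2+\sum_{j\ge1}\phi_j(t)+\sum_{1\le i<j}\int_0^t\langle w_i,\dot\eta_j\rangle.$$

The last sum is modelled on Bony's paraproduct [9]. By (3), $w\in C^\alpha$ and $\dot\eta\in C^\beta$. We also have

$$\dot\phi=2c_0t+\sum_j\Big(\dot\phi_j+\Big\langle\sum_{i<j}w_i,\dot\eta_j\Big\rangle\Big),$$

$$u_1:=\dot\phi-\langle w,\dot\eta\rangle=2c_0t+\sum_i\Big(\dot\phi_i-\Big\langle w_i,\sum_{j\le i}\dot\eta_j\Big\rangle\Big).$$

The first series satisfies the bounds in (3) with $\theta=\beta$, and the second with $\theta=\alpha$. Thus $\phi\in C^{1,\beta}$, and

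$$\bar u=\big(u_1,\ w,\ tu_1+\langle w,\eta\rangle-\phi\big)$$

is $\alpha$-Hölder. It satisfies $\langle N,\bar u\rangle=\phi$, and the left side of (14) equals $\mathcal D[\phi,w,\eta](s,t)$. Expanding,

$$\begin{aligned}\mathcal D[\phi,w,\eta]={}&c_0h^2+\sum_j\mathcal D[\phi_j,w_j,\eta_j]\\&+\sum_{i<j}\int_s^t\langle w_i(r)-w_i(s),\dot\eta_j(r)\rangle\,dr-\sum_{i>j}\langle w_i(s),T\eta_j(s,t)\rangle.\end{aligned}$$

For $j\ge0$, put $\psi_j=r_j^\gamma\min\{h^2/r_j,|h|\}$. We estimate the three sums, using $\alpha+\beta=\gamma$ and $M^d\le\lambda$.

First, (13) gives

$$\mathcal D[\phi_j,w_j,\eta_j]\ge c_0\psi_j-5\lambda^{1-\gamma}M^{-d}\,\psi_{j-1}.$$

Second, for $i<j$ the integral equals $\int_s^t\langle\dot w_i(r),\eta_j(t)-\eta_j(r)\rangle\,dr$. Its absolute value is at most

$$d\,r_i^{\alpha-1}r_j^\beta\,|h|\min\{|h|,M^dr_j\}\le d\,\lambda^{-(j-i)\beta}\psi_i.$$

Third, for $i>j$,

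$$|\langle w_i(s),T\eta_j(s,t)\rangle|\le8dM\,r_i^\alpha r_j^\beta\min\{h^2/r_j,|h|\}=8dM\lambda^{-(i-j)\alpha}\psi_j.$$

Since $h^2\ge\psi_0$, we conclude that

$$\mathcal D[\phi,w,\eta]\ge\Big(c_0-\frac{5\lambda^{1-\gamma}}{M^d}-\frac d{\lambda^\beta-1}-\frac{8dM}{\lambda^\alpha-1}\Big)\sum_{j\ge0}\psi_j.$$

By (15), the bracket tends to $c_0$ as $M\to\infty$. Fix $M$ so that it is positive. For $0<|h|\le1$, choose $j\ge1$ with $r_j\le|h|\le r_{j-1}$. Then $\psi_j\ge\lambda^{-\gamma}|h|^{1+\gamma}$, which proves (14). ∎

The next lemma smooths a convex function while preserving its contacts of order $k$ with affine functions. Its proof uses smooth maxima, as in [4].

**Lemma 5.4** *Let $k>2$ be a noninteger, and let $F:\mathbb R^m\to\mathbb R$ be convex and Lipschitz. Suppose that a family of points $z_s$ and affine functions $L_s$ satisfies*

$$0\le F(v)-L_s(v)\le K\|v-z_s\|^k\qquad\text{for all }s\text{ and }v. \tag{16}$$

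*Then there is a convex function $\widetilde F\ge F$ of class $C^k$ that satisfies (16) with another constant.*

**Proof.** Let $\mathcal G_\sigma(v)=(4\pi\sigma)^{-m/2}e^{-\|v\|^2/4\sigma}$ be the heat kernel. For $j\ge0$, put $F_j=F*\mathcal G_{4^{-j}}$ and $\delta_j=2^{-jk}$. The $F_j$ are smooth and convex, and they decrease to $F$. By (16), for some constant $K_1$,

$$F_j(v)\le L_s(v)+K_1(\|v-z_s\|^k+\delta_j). \tag{17}$$

The Laplacian $\Delta F$ is a nonnegative measure, and

$$F_j-F_{j+1}=\Delta F*\Gamma_j,\qquad\Gamma_j=\int_{4^{-j-1}}^{4^{-j}}\mathcal G_\sigma\,d\sigma.$$

We have $\Gamma_0(v)\ge ce^{-\|v\|^2/2}$ and $\|D^l\Gamma_1(v)\|\le K(1+\|v\|)^le^{-\|v\|^2}$. By scaling, $\|D^l\Gamma_j\|\le K2^{jl}\Gamma_{j-1}$. Hence, pointwise,

$$\|D^l(F_j-F_{j+1})\|\le K2^{jl}(F_{j-1}-F_j)\qquad(j\ge1), \tag{18}$$

where $K$ depends only on $l$ and $m$. Since $F$ is Lipschitz, all derivatives of positive order of $F_0$ and $F_1$ are bounded.

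Fix a smooth convex function $\chi$ with $\chi(x)=0$ for $x\le-1$ and $\chi(x)=x$ for $x\ge1$. Then $0\le\chi'\le1$. The function

$$\operatorname{max}_\delta(x,y)=x+\delta\,\chi\big((y-x)/\delta\big)$$

is convex and nondecreasing in each variable. It is at least $\max\{x,y\}$, with equality when $|x-y|\ge\delta$.

Let $\Lambda=K_1+1$. For an integer $J\ge1$, define by downward recursion

$$V_J=F_J,\qquad V_j=\operatorname{max}_{\delta_j}(F_j-\Lambda\delta_j,\ V_{j+1})\quad(0\le j<J),$$

and put $F^J=V_0$. These functions are smooth and convex. Downward induction, using (17), gives

$$F\le V_j\le F_j,\qquad V_j(v)\le L_s(v)+K_1(\|v-z_s\|^k+\delta_J). \tag{19}$$

Passing from $J$ to $J+1$ changes $V_J$ by at most $\Lambda\delta_J$. Since $0\le\chi'\le1$,

$$\|F^{J+1}-F^J\|_\infty\le\Lambda2^{-Jk}. \tag{20}$$

Let $l_0=\lceil k\rceil$. We claim that, with $K$ independent of $J$,

$$\|D^{l_0}F^J\|_\infty\le K2^{J(l_0-k)}. \tag{21}$$

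For $j<J$, put $Y_j=\Lambda+(V_{j+1}-F_j)/\delta_j$. Then $V_j=F_j+\delta_j(\chi(Y_j)-\Lambda)$, and so

$$Y_j=\Lambda+\frac{F_{j+1}-F_j}{\delta_j}+2^{-k}\big(\chi(Y_{j+1})-\Lambda\big), \tag{22}$$

where the last term is absent for $j=J-1$.

Fix $v$. Let $j_*$ be the first index with $Y_{j_*}(v)<-1$, or $j_*=J$ if there is none. In the former case, $\chi(Y_{j_*})$ vanishes near $v$. For $j<j_*$, (19) gives

$$F_j(v)-F_{j+1}(v)\le F_j(v)-V_{j+1}(v)\le(\Lambda+1)\delta_j.$$

By (18) and the bounds on $F_0,F_1$, it follows that

$$\|D^l(F_j-F_{j+1})(v)\|\le K2^{jl}\delta_j\qquad(j<j_*,\ 1\le l\le l_0).$$

We now argue by induction on $l\le l_0$. Suppose that $\|D^{l'}Y_j(v)\|\le K2^{jl'}$ for $1\le l'<l$ and $j<j_*$. Differentiating (22) and using $0\le\chi'\le1$, we obtain

$$\|D^lY_j(v)\|\le K2^{jl}+2^{-k}\|D^lY_{j+1}(v)\|,$$

with no last term if $j+1=j_*$. Therefore

$$\|D^lY_j(v)\|\le K2^{jl}\sum_{i=0}^{J-j}2^{i(l-k)}.$$

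For $l<k$ the sum is bounded, so the induction continues. For $l=l_0$ and $j=0$, the bound is $K2^{J(l_0-k)}$. Since $F^J=F_0+\chi(Y_0)-\Lambda$, this proves (21) at $v$. If $j_*=0$, the bound is immediate, because $F^J=F_0-\Lambda$ near $v$.

Interpolation between (20) and (21) gives

$$\|D^l(F^{J+1}-F^J)\|_\infty\le K2^{J(l-k)}\qquad(0\le l\le l_0).$$

So $F^J$ converges, with its derivatives up to order $\lfloor k\rfloor$, to a convex function $\widetilde F$. By (3), $\widetilde F$ is of class $C^k$. The required inequalities follow from (19). ∎

**Proof of Theorem 5.1.** Take the functions of Lemma 5.3 and put $L_t(v)=\langle N(t),v\rangle-\phi(t)$. The exponents $1+\gamma$ and $k$ are conjugate. By (14), the Lipschitz continuity of $N$ and Young's inequality,

$$L_t(v)-L_s(v)\le K|t-s|\,\|v-\bar u(s)\|-c|t-s|^{1+\gamma}\le K\|v-\bar u(s)\|^k.$$

With $\rho=1+\max\|\bar u\|$, we also have

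$$\|v\|-\rho-L_s(v)\le K\|v-\bar u(s)\|-1\le K\|v-\bar u(s)\|^k.$$

Thus $F(v)=\max\{\|v\|-\rho,\ \max_tL_t(v)\}$ satisfies (16) with $z_s=\bar u(s)$. Let $\widetilde F$ be given by Lemma 5.4, and put $U=\{\widetilde F\le0\}$. This set is closed, convex and contained in the ball of radius $\rho$.

Since $k>2$, (16) shows that at $\bar u(s)$ the function $\widetilde F$ has value $0$, gradient $N(s)\ne0$ and Hessian $0$. In particular, $\widetilde F$ takes negative values. By convexity, its gradient vanishes nowhere on $\{\widetilde F=0\}$. Hence $U$ is of class $C^k$, and $\bar u(s)$ is a flat boundary point with outer normal $N(s)$. ∎

## 6. Counterexamples for the Mayer problem

**Theorem 6.1** *Let $m,k,\alpha,\beta$ be as in Theorem 5.1. There is a control-affine problem (1) with two states, coefficients of class $C^{1,\beta}$ and a compact convex control set of class $C^k$, which has an $\alpha$-Hölder globally optimal control with the following properties:*

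*(a) (H1) and (H2) hold, $I=[0,1]$ is a singular boundary set, and $H_u$ never vanishes;*

*(b) for every $t\in[0,1]$, the vector $a=(1,0,\dots,0,t)$ belongs to $P_t$ and satisfies $\langle R(t)a,a\rangle=\frac12$;*

*(c) equality holds in (5) for all $t$ and all $a\in P_t$.*

**Proof.** Take $U,\bar u,N,\phi$ from Theorem 5.1, with $U$ contained in the ball of radius $\rho$ about the origin. Minimize $x_2(1)$ subject to

$$\dot x_1=u_1,\qquad\dot x_2=(\rho+1-x_1)\big(\phi(t)-\langle N(t),u\rangle\big),\qquad x(0)=0,\quad u\in U.$$

Along every admissible trajectory, the first factor in $\dot x_2$ is at least $1$. The second is nonnegative, since $\phi(t)=\max_{u\in U}\langle N(t),u\rangle$. The control $\bar u$ has cost zero, so it is globally optimal.

Along it, $A=0$, $p=(0,-1)$ and $Q=0$. With $e_1$ the first basis vector of $\mathbb R^m$,

$$B=\begin{pmatrix}e_1^*\\-(\rho+1-\bar x_1)N^*\end{pmatrix},\qquad S=\begin{pmatrix}-N&0\end{pmatrix},\qquad H_u=(\rho+1-\bar x_1)N.$$

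These functions are Lipschitz, and $f$ is a polynomial in $(x,u)$ with bounded coefficients. Also $H_{uu}=0$ and $b''(\bar u)=0$. This proves (a).

Since $S\dot B=0$, formula (2) gives

$$R=\tfrac12\dot Ne_1^*,\qquad\Theta=e_1N^*-Ne_1^*.$$

For $a=(1,0,\dots,0,t)$ we have $\langle N,a\rangle=0$ and $\langle\dot N,a\rangle=1$, which proves (b). For every $a\in P_t$ we have $\langle\Theta\nu,a\rangle=\|N\|a_1$ and $\langle\dot\nu,a\rangle=\langle\dot N,a\rangle/\|N\|$, which proves (c). ∎

**Corollary 6.2** *Let $m\ge3$, $0<\alpha<1$ and $2\le k<\min\{m,1+1/\alpha\}$. There is a control-affine problem with a compact convex $U\subset\mathbb R^m$ of class $C^k$ and an $\alpha$-Hölder global minimizer for which (H1), (H2) and (4) hold on $[0,1]$, while (LC) fails at every time.*

*In particular, for $m\ge3$ the class $C^{m-1,1}$ in Theorem 4.1(i) cannot be replaced by $C^{m-1,\theta}$ for any $\theta<1$.*

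**Proof.** Choose a noninteger $k'$ with $k<k'<\min\{m,1+1/\alpha\}$. Then $\gamma=1/(k'-1)$ satisfies $\gamma>\alpha$ and $(m-1)\gamma>1$. For small $\beta>0$, both (12) and $\gamma-\beta\ge\alpha$ hold. Apply Theorem 6.1 with $k'$ in place of $k$. For the last assertion, take $\alpha=1/(m-1)$. ∎

**Remark 6.3** The minimizer in Corollary 6.2 can be made unique. Add states $z\in\mathbb R^m$ with $\dot z=u$, $z(0)=0$, and add $\frac18\|z-\int_0^t\bar u\|^2$ to $\dot x_2$. Only $\bar u$ then has cost zero. The matrix $R$ decreases by $\frac18\mathrm{Id}$, so the vector in Theorem 6.1(b) still satisfies $\langle Ra,a\rangle\ge\frac14$.

**Remark 6.4** With singularity defined by (4) and $R$ by (2), the assumption $H_{uu}=0$ cannot be removed from Theorem 4.1, even for analytic data. On the unit disc, minimize $x_2(1)$ subject to

$$\dot x_1=u_1,\qquad\dot x_2=(2-x_1)(1-\|u\|^2),\qquad x(0)=0.$$

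The control $\bar u=(\sin t,\cos t)$ has cost zero and is optimal. It satisfies (4), since $H_{uu}=\|H_u\|\,\mathrm{Id}$. Here $R=\dot{\bar u}\,e_1^*$, and the tangent vector $a=\dot{\bar u}$ gives $\langle Ra,a\rangle=\cos t>0$. Inequality (5) still applies to this problem.

## 7. Conclusions and future works

For the free endpoint Mayer problem under (H1) and (H2), with $H_{uu}=0$ on the singular arc and $m\ge3$, the critical smoothness of the control set for (LC) is $m$ for integrable controls. It is $\min\{m,1+1/\alpha\}$ for $\alpha$-Hölder controls, $0<\alpha<1$. Below these values, neither convexity of $U$ nor unique global optimality restores (LC). Inequality (5) remains valid, and the examples of Theorem 6.1 attain equality in it.

Several cases are not settled here:

* the endpoint $k=1+1/\alpha<m$;
* equality in the second condition of (9);
* the exact effect of the time exponent $\beta$ when $k>4$;
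* singular times at which $H_u=0$ but $H_{uu}\ne0$, which Theorem 3.1 excludes and which cannot occur for affine systems.

It would also be of interest to extend (5) to problems with endpoint constraints.
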